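# Spectral Density Estimation via Wavelet Shrinkage: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Gao's risk bound for soft thresholding of the periodized Meyer wavelet coefficients of a Gaussian spectrum. Over a Besov ball with $p\ge1$ and smoothness $\sigma>1/p$, thresholds equal to $\sqrt2\log n$ standard deviations give squared $L_2$ risk $O((\log n)^{2r}n^{-r})$, where $r=2\sigma/(2\sigma+1)$. This slightly improves the original factor $(\log n)^2$. The probabilistic part of the proof consists of multiplying two Laplace transforms. Gao's theorem is printed with the unscaled threshold $2\log n/\sqrt n$. We show that this form is true for small balls, false for large balls, and true for every ball once a fixed number of the finest levels, depending on the ball, is omitted. We also prove the minimax lower bound of order $n^{-r}$.

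**Key Words and Phrases:** Besov Ball; Gaussian Quadratic Form; Periodized Meyer Wavelets; Soft Threshold; Spectral Density; Symmetrization.

## 1 Introduction

Let $X_1,\dots,X_n$, with $n=2^m\ge2$, be consecutive values of a centered stationary Gaussian sequence with covariances $\gamma(l)$ and spectral density

$$f(\omega)=\sum_l\gamma(l)e^{il\omega}.$$

Inner products and norms on $[-\pi,\pi]$ refer to the measure $d\omega/2\pi$. Gao (1996) estimates $f$ in four steps.

[1] For $|l|<n$, form $\tilde\gamma(l)=(n-|l|)^{-1}\sum_{s=1}^{n-|l|}X_sX_{s+|l|}$.

[2] For $0\le j<m$ and $0\le k<2^j$, form $y_{j,k}=\sum_l\tilde\gamma(l)\hat\psi_{j,k}(l)$, where the $\psi_{j,k}$ are periodized Meyer wavelets. Write $\sigma_{j,k}^2=\operatorname{var}(y_{j,k})$.

[3] Choose non-random thresholds $t_{j,k}$ and shrink the coefficients with $\delta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$.

[4] Return

$$\tilde f=\tilde\gamma(0)+\sum_{j<m}\sum_k\delta_{t_{j,k}}(y_{j,k})\,\psi_{j,k}.\tag{1}$$

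The method descends from the work of Donoho and Johnstone (1994, 1998) on Gaussian noise. Gao's analysis integrates the risk of $\delta_t$ case by case and derives an oracle inequality for exponential tails. It obtains those tails from an extremal theorem of Bakirov (1989). Neumann (1996) treats non-Gaussian series through cumulants and normal approximation, and Comte (2001) treats Gaussian series by model selection.

The argument closest to ours is that of Bigot et al. (2009, Lemma 4.2). They expand the log-Laplace transform of a Toeplitz quadratic form to get a Bernstein inequality involving two matrix norms and a bias term. They use it to bound the Kullback–Leibler loss of a different estimator in probability, for $1\le p\le2$ and $\sigma>1/2+1/p$.

Put $R_n(\tilde f,f)=E\|\tilde f-f\|_2^2$, and let $\mathcal B=\mathcal B^\sigma_{p,q}(C)$ be the ball of spectral densities defined in Section 2. Throughout,

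$$1\le p\le\infty,\qquad 0<q\le\infty,\qquad \sigma>1/p,\qquad C>0,\qquad r=\frac{2\sigma}{2\sigma+1}.$$

We write $M$ for the uniform bound on $\|f\|_\infty$ given in (7), which is proportional to $C$. Constants may depend on the wavelet.

**Theorem 1** *If $f\in\mathcal B$ and the thresholds satisfy*

$$\sqrt2\,\sigma_{j,k}\log n\ \le\ t_{j,k}\ \le\ K\frac{\log n}{\sqrt n},\tag{2}$$

*then*

$$R_n(\tilde f,f)\le C_1\frac{(\log n)^{2r}}{n^r},\tag{3}$$

*where $C_1$ depends only on $\sigma,p,C,K$. In particular, (3) holds uniformly over $\mathcal B$ for $t_{j,k}=\sqrt2\,\sigma_{j,k}\log n$, and for $t_{j,k}=K\log n/\sqrt n$ with any fixed $K\ge\sqrt{12}\,M$.*

**Theorem 2** *There is $C_2>0$, depending only on $\sigma$ and $C$, such that every estimator $\hat f$ satisfies*

$$\sup_{f\in\mathcal B}R_n(\hat f,f)\ge C_2\,n^{-r}.$$

Theorem 1 covers the thresholds with which Gao defines the estimator in Section 3 of that paper. Gao's Theorem 1, however, is printed with the threshold $2\log n/\sqrt n$ for every $C$, with no factor for the noise level. **In that literal form the statement is false.** The next result gives a counterexample and two valid versions.

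**Theorem 3** *Let $t_{j,k}=2\log n/\sqrt n$ for all $j,k$.*

*(a) If $M^2\le1/3$, then (3) holds uniformly over $\mathcal B$.*

*(b) For any $C$, fix an integer $d\ge0$ with $2^d\ge64M^2$, and restrict the sum in (1) to $j<m-d$. Then (3) holds uniformly over $\mathcal B$, with $C_1$ depending only on $\sigma,p,C,d$.*

*(c) If all levels $j<m$ are kept and $n\ge4$, then the white noise spectrum $f\equiv C$, which lies in $\mathcal B$, has*

$$R_n(\tilde f,f)\ge \frac{C^2}{500}\,n^{-6/C}.$$

*So for $C>6/r$ the risk is not $O((\log n)^2n^{-r})$.*

Section 2 describes the basis and the function class. Section 3 comments on the thresholds and the method. Section 4 contains the proofs, and that of Theorem 1 is complete by the end of Section 4.5.

## 2 Wavelet Representation of the Spectral Density

### 2.1 The Periodized Meyer Basis

Let $\nu:[0,1]\to[0,1]$ be continuous and piecewise $C^2$, with $\nu(0)=0$ and $\nu(x)+\nu(1-x)=1$. Define

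$$b(x)=\begin{cases}\sin\big(\tfrac\pi2\nu(3|x|-1)\big)&\tfrac13<|x|\le\tfrac23\\[2pt] \cos\big(\tfrac\pi2\nu(\tfrac32|x|-1)\big)&\tfrac23<|x|<\tfrac43\\[2pt] 0&\text{otherwise.}\end{cases}$$

The wavelets are the real trigonometric polynomials $\psi_{j,k}(\omega)=\sum_l\hat\psi_{j,k}(l)e^{il\omega}$, where

$$\hat\psi_{j,k}(l)=b_j(l)e^{-il\omega_{j,k}},\qquad b_j(l)=2^{-j/2}b(l/2^j),\qquad \omega_{j,k}=\frac{2\pi(k-1/2)}{2^j},\tag{4}$$

and $k$ is read modulo $2^j$. We use the following standard properties.

[1] The constant $1$ and the $\psi_{j,k}$ form an orthonormal basis of $L_2$ (Daubechies, 1992, §9.3).

[2] There is a constant $L$ with $\sum_k|\psi_{j,k}(\omega)|\le L2^{j/2}$ for all $j,\omega$. Indeed, the system is the periodization of a wavelet $\psi$ on the line with $\psi(x)=O((1+|x|)^{-2})$, so one can take $L=\sup_x\sum_{l\in\mathbf Z}|\psi(x-l)|$.

[3] By (4), $\hat\psi_{j,k}(l)=0$ unless $0<|l|<2^{j+2}/3$.

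[4] By (4), $\psi_{j,k}(-\omega)=\psi_{j,1-k}(\omega)$. For $j\ge1$ this function is orthogonal to $\psi_{j,k}$, since $k$ and $1-k$ have opposite parity.

### 2.2 Besov Balls

Put $\alpha_{j,k}=\langle f,\psi_{j,k}\rangle$ and $\alpha_j=(\alpha_{j,k})_k$. The ball $\mathcal B^\sigma_{p,q}(C)$ consists of the even nonnegative $f\in L_2$ with

$$\gamma(0)+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\alpha_j\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}\le C.$$

For smooth $\nu$ the left side is equivalent to the usual Besov norm (Meyer, 1990). The upper bounds use only $\gamma(0)\le C$ and

$$\|\alpha_j\|_{\ell_p}\le C2^{-j(\sigma+1/2-1/p)}.\tag{5}$$

Since $\sigma>1/p$, this implies

$$|\alpha_{j,k}|\le C2^{-j/2}.\tag{6}$$

Summing the wavelet series with the help of (5) and property [2] gives

$$\|f\|_\infty\le M:=C\Big(1+L\sum_{j\ge0}2^{-j(\sigma-1/p)}\Big).\tag{7}$$

## 3 Wavelet Shrinkage Estimation

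Write $Z_{j,k}=y_{j,k}-\alpha_{j,k}$. For every sample, the error in a thresholded coefficient is at most

$$\big(|\alpha_{j,k}|\wedge2t_{j,k}\big)+\big(|Z_{j,k}|-t_{j,k}\big)_+.$$

The first term is not random, and its squares are summed by two geometric series. We call the second term the *overshoot*. It is controlled by the variance alone, because the centering terms of a Gaussian quadratic form cancel when its Laplace transforms at $u$ and $-u$ are multiplied.

**Remark 1.** The proof of Theorem 1 therefore needs no tail inequality, whether Bakirov's or one of Bernstein type. It does not expand a logarithm, estimate the largest eigenvalue separately, or split the sample space into good and bad events. The levels $j\ge m$ need no approximation lemma either: by (6), they fit into the same sum as the first term.

**Remark 2.** Gao's proof applies an oracle inequality whose threshold is a multiple of the noise level $\sqrt{C'/n}$, with $C'$ depending on the ball. The factor $\sqrt{C'}$ is missing from the printed theorem, and condition (2) restores it. The bound $\sigma_{j,k}^2\le C'/n$, stated there without proof, is part of Lemma 3 below.

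**Remark 3.** As in Gao's procedure, the thresholds depend on the variances or on a bound for them. Thresholds estimated from the data are not considered here.

## 4 Technical Details

### 4.1 A Single Coefficient

**Lemma 1** *For real $\theta,z$ and $t\ge0$,*

$$|\delta_t(\theta+z)-\theta|\le(|\theta|\wedge2t)+(|z|-t)_+.$$

**Proof:** The map $\delta_t$ is odd, nondecreasing and 1-Lipschitz. Moving $z$ to the nearest point of $[-t,t]$ changes the left side by at most $(|z|-t)_+$. So we may assume $|z|\le t$ and, by symmetry, $\theta\ge0$. Then

$$(\theta-2t)_+=\delta_t(\theta-t)\le\delta_t(\theta+z)\le\delta_t(\theta+t)=\theta.\qquad\square$$

### 4.2 Summation over a Besov Ball

**Lemma 2** *There is $A=A(\sigma,p)$ such that, for $f\in\mathcal B$ and $\tau>0$,*

$$\sum_{j\ge0}\sum_k(|\alpha_{j,k}|\wedge\tau)^2\le A\,C^{2-2r}\tau^{2r}.$$

**Proof:** Put $\rho=p\wedge2$, $\eta=\rho(\sigma+\frac12)-1>0$ and $N=(C/\tau)^{2/(2\sigma+1)}$. Hölder's inequality and (5) give

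$$\sum_k(|\alpha_{j,k}|\wedge\tau)^2\le\tau^{2-\rho}\sum_k|\alpha_{j,k}|^\rho\le\tau^{2-\rho}\,2^j\big(C2^{-j(\sigma+1/2)}\big)^\rho=N\tau^2\,(N/2^j)^\eta.$$

Use this bound when $2^j>N$, and the trivial bound $2^j\tau^2$ otherwise. The total is at most $\{2+(1-2^{-\eta})^{-1}\}N\tau^2$, and $N\tau^2=C^{2-2r}\tau^{2r}$. $\square$

### 4.3 Variance of $y_{j,k}$

**Lemma 3** *Let $f\in\mathcal B$ and $j<m$. Then $Z_{j,k}$ is distributed as $\sum_{i=1}^n\mu_i(\xi_i^2-1)$, with real $\mu_i$ and independent standard normal $\xi_i$, and*

$$\sigma_{j,k}^2=2\sum_i\mu_i^2\le 6M^2/n.$$

*The same bound holds for $E(\tilde\gamma(0)-\gamma(0))^2$.*

**Proof:** Let $c_l=\operatorname{Re}\hat\psi_{j,k}(l)$. This sequence is even, satisfies $\sum c_l^2\le1$, and vanishes for $|l|\ge2n/3$ by property [3]. Since $\tilde\gamma$ is even and unbiased, $Ey_{j,k}=\sum_lc_l\gamma(l)=\alpha_{j,k}$. With $\mathbf X=(X_1,\dots,X_n)'$ and $\|\cdot\|_F$ the Frobenius norm,

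$$y_{j,k}=\mathbf X'B\mathbf X,\qquad B_{s,s'}=\frac{c_{s-s'}}{n-|s-s'|},\qquad \|B\|_F^2=\sum_{|l|<2n/3}\frac{c_l^2}{n-|l|}\le\frac3n.\tag{8}$$

The covariance matrix $\Gamma$ of $\mathbf X$ has operator norm at most $M$, because

$$x'\Gamma x=\frac1{2\pi}\int_{-\pi}^{\pi} f(\omega)\Big|\sum_sx_se^{is\omega}\Big|^2d\omega.\tag{9}$$

Diagonalizing $\Gamma^{1/2}B\Gamma^{1/2}$ gives the representation, with the $\mu_i$ its eigenvalues. Moreover $\sum\mu_i^2=\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2\le3M^2/n$. For $\tilde\gamma(0)$, take $c_l=1_{\{l=0\}}$. $\square$

### 4.4 Overshoot of $y_{j,k}$

**Lemma 4** *Let $Z=\sum_i\mu_i(\xi_i^2-1)$ have standard deviation $v$. If $t\ge0$, $u>0$ and $2u\max_i|\mu_i|<1$, then*

$$E(|Z|-t)_+^2\le2u^{-2}e^{-ut}\prod_i(1-4u^2\mu_i^2)^{-1/2}.\tag{10}$$

*In particular, if $t\ge\sqrt2\,v\log n$, then*

$$E(|Z|-t)_+^2\le D_r\,v^2n^{-r},\qquad D_r=4r^{-2}(1-r^2)^{-1/2}.\tag{11}$$

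**Proof:** Let $H(u)=Ee^{uZ}=\prod_ie^{-u\mu_i}(1-2u\mu_i)^{-1/2}$. Jensen's inequality gives $H(\pm u)\ge1$, so

$$Ee^{u|Z|}\le H(u)+H(-u)\le2H(u)H(-u)=2\prod_i(1-4u^2\mu_i^2)^{-1/2}.$$

Since $x_+^2\le u^{-2}e^{ux}$, this proves (10).

For (11) we may assume $v>0$. Take $u=r/(\sqrt2\,v)$. Then $e^{-ut}\le n^{-r}$ and $\sum_i4u^2\mu_i^2=r^2<1$, whence $\prod_i(1-4u^2\mu_i^2)\ge1-r^2$. $\square$

### 4.5 Proof of Theorem 1

Let $\tau=2(K\vee C)\log n/\sqrt n$. For $j<m$ we have $2t_{j,k}\le\tau$. For $j\ge m$ the coefficient is estimated by zero, and (6) shows that its error is $|\alpha_{j,k}|=|\alpha_{j,k}|\wedge\tau$. Parseval's identity and Lemma 1 therefore give

$$R_n(\tilde f,f)\le E(\tilde\gamma(0)-\gamma(0))^2+2\sum_{j\ge0}\sum_k(|\alpha_{j,k}|\wedge\tau)^2+2\sum_{j<m}\sum_kE(|Z_{j,k}|-t_{j,k})_+^2.\tag{12}$$

The last sum has fewer than $n$ terms. By Lemmas 2, 3 and 4,

$$R_n(\tilde f,f)\le\frac{6M^2}n+2A\,C^{2-2r}\tau^{2r}+\frac{12D_rM^2}{n^r},$$

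which is (3). Both particular choices of threshold satisfy (2), since $\sqrt2\,\sigma_{j,k}\le\sqrt{12}\,M/\sqrt n$ by Lemma 3. $\square$

### 4.6 Proof of Theorem 2

We use the hypercube method of Assouad (1983). Choose $j\ge1$ with $n^{1-r}\le2^j\le2n^{1-r}$. By property [4], the functions

$$g_k=(\psi_{j,k}+\psi_{j,1-k})/\sqrt2,\qquad1\le k\le2^{j-1},$$

are even and orthonormal. For signs $\epsilon_k=\pm1$, put

$$f_\epsilon=\frac C2+h\sum_k\epsilon_kg_k,\qquad h=\frac a{\sqrt n},\qquad a=C\min\Big\{2^{-\sigma-1},\frac1{4L},\frac18\Big\}.$$

The Besov norm of $f_\epsilon$ is $C/2+2^{j(\sigma+1/2)}h/\sqrt2\le C/2+2^\sigma a\le C$. Property [2] gives $f_\epsilon\ge C/2-La\ge C/4$. Thus $f_\epsilon\in\mathcal B$.

Take two sign vectors that differ only in position $k$. Denote their spectra, covariance matrices and laws by $f_\pm$, $\Gamma_\pm$ and $P_\pm$, according to the sign of $\epsilon_k$. By (9), the eigenvalues of $\Gamma_\pm$ are at least $C/4$. The Toeplitz matrix $\Delta=\Gamma_+-\Gamma_-$ satisfies $\|\Delta\|_F^2\le n\|f_+-f_-\|_2^2=4a^2$. The Kullback–Leibler divergences of the two normal laws therefore satisfy

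$$\mathrm{KL}(P_+,P_-)+\mathrm{KL}(P_-,P_+)=\tfrac12\operatorname{tr}(\Gamma_-^{-1}\Delta\Gamma_+^{-1}\Delta)\le\frac{32a^2}{C^2}\le\frac12.$$

Pinsker's inequality states that $1-\int dP_+\wedge dP_-\le\sqrt{\mathrm{KL}(P_+,P_-)/2}$ (Tsybakov, 2009, Lemma 2.5). Hence $\int dP_+\wedge dP_-\ge1/2$, and $T=\langle\hat f,g_k\rangle$ satisfies

$$E_+(T-h)^2+E_-(T+h)^2\ge2h^2\int dP_+\wedge dP_-\ge h^2.$$

Average over the other signs and sum over $k$. By Bessel's inequality, the mean of $R_n(\hat f,f_\epsilon)$ over $\epsilon$ is at least $2^{j-1}h^2/2\ge a^2n^{-r}/4$. $\square$

### 4.7 Proof of Theorem 3

Write $t=2\log n/\sqrt n$.

(a) This is Theorem 1 with $K=2$.

(b) Take $\tau=2(2\vee2^{d/2}C)\log n/\sqrt n$. By (6), every omitted coefficient is at most $\tau$ in absolute value. So (12) holds with its last sum restricted to $j<m-d$, and only that sum needs a new bound.

By (4) and property [3], each absolute row sum of the symmetric matrix $B$ in (8) is at most $(3/n)\sum_l|c_l|\le8\cdot2^{j/2}/n$. This also bounds its operator norm. Hence, for $j<m-d$,

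$$n\mu_i^2\le64M^22^j/n\le1/2.$$

Apply (10) with $u=\sqrt n/2$, using $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$ and $n\sum\mu_i^2\le3M^2$. This gives

$$E(|Z_{j,k}|-t)_+^2\le8e^{3M^2}n^{-2}.$$

The last sum in (12) is therefore at most $8e^{3M^2}/n$, and (3) follows.

(c) Here $\Gamma=CI$ and every $\alpha_{j,k}$ is zero. Fix $j=m-1\ge1$ and any $k$, and write $\omega=\omega_{j,k}$. The numbers $c_l=b_j(l)\cos l\omega$ are the Fourier coefficients of $(\psi_{j,k}+\psi_{j,1-k})/2$, so $\sum c_l^2=1/2$ by property [4].

Test $B$ on the unit vector $w=n^{-1/2}(e^{is\omega})_{s=1}^n$. Since $0\le b_j\le2^{-j/2}$,

$$w^*Bw=\frac1n\sum_lb_j(l)\cos^2l\omega\ \ge\ \frac{2^{j/2}}n\sum_lc_l^2=\frac1{\sqrt{8n}}.$$

Thus the largest eigenvalue $\mu_1$ of $CB$ is at least $C/\sqrt{8n}$, and $t/\mu_1\le(6/C)\log n$. Jensen's inequality, applied conditionally on $\xi_1$, gives

$$E\,\delta_t(y_{j,k})^2\ge E(y_{j,k}-t)_+^2\ge E\big(\mu_1(\xi_1^2-1)-t\big)_+^2\ge\mu_1^2\,P\{\xi_1^2\ge2+t/\mu_1\}.$$

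Integrating the normal density over $\sqrt x\le|\xi_1|\le\sqrt x+1$ shows that $P\{\xi_1^2\ge x\}\ge\sqrt{2/\pi}\,e^{-1-x}$ for $x\ge0$. Summing over the $n/2$ values of $k$, we obtain

$$R_n(\tilde f,f)\ge\frac n2\cdot\frac{C^2}{8n}\cdot\sqrt{2/\pi}\;e^{-3}\,n^{-6/C}\ge\frac{C^2}{500}\,n^{-6/C}.\qquad\square$$

## 5 Acknowledgements

The estimator and its representation by quadratic forms are Gao's. The case $|z|\le t$ of Lemma 1 is the bounded-noise argument of Donoho (1995). The Lipschitz property of $\delta_t$ is used in a similar way by Averkamp and Houdré (2005). Lemma 2 is a standard calculation from the work of Donoho and Johnstone (1998). The bound on $\Gamma$ by $\|f\|_\infty$ is classical and plays the same role in Bigot et al. (2009). Passing from $H(u)$ to $H(u)H(-u)$ is the familiar device of symmetrization, and the product in the proof of Theorem 3(b) is bounded as in Rudelson and Vershynin (2013). The rate in Theorem 2 is known; a proof is included because the argument in Gao (1996) addresses only threshold rules. The contributions of this note are the short route to Theorem 1 and the analysis of the unscaled threshold.
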